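# Phase transition in PCA with data missing at random: Ignorable dropout can make it discontinuous

Claude

*Autonomous unpublished manuscript*

## Abstract

Does it matter why data are missing, if the reason is ignorable? Ipsen and Hansen (2019) predicted that entries missing completely at random act on probabilistic PCA by scaling the signal-to-noise ratio. Here we study data that are only missing at random: each sample is read in random order until a stopping rule, applied to running scores, ends it. For every such rule we prove a variational formula for the learning curve of the global maximum likelihood estimate. The earlier prediction is the case of a constant stopping time.

For weak signals and a score aligned with the signal we solve the formula. The dependence on the observed values enters through one number $\delta$, whose range is exactly $|\delta|<\sqrt{2/3}$. Learning starts continuously when $|\delta|\le 1/2$, and with a jump otherwise. The critical sample size can be 4.85 times the earlier prediction, but never 4.86 times.

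## 1. Introduction

Principal component analysis (PCA) has a threshold in high dimensions. Take $N$ samples $x_n=\sqrt S\,z_na_0+\epsilon_n$ in $\mathbb R^D$, where $|a_0|=1$ and $z_n,\epsilon_n$ are independent standard Gaussians. Let $N/D\to\alpha\in(0,\infty)$. The squared cosine $R^2$ between the leading component and $a_0$ converges to

$$
R^2_{\rm PCA}(\alpha,S)=\frac{(\alpha S^2-1)_+}{S+\alpha S^2} \tag{1}
$$

(Biehl and Mietzner, 1993; Paul, 2007; see also Baik et al., 2005).

Incomplete data are commonly handled by probabilistic PCA (PPCA), which maximizes the likelihood of the recorded entries (Tipping and Bishop, 1999). Ipsen and Hansen (2019) deleted entries independently at rate $m$. From a replica calculation and experiments with PPCA they obtained

$$
R^2\to R^2_{\rm PCA}\big(\alpha,(1-m)S\big). \tag{2}
$$

They contrasted this loss of signal-to-noise ratio with the loss of sample size $\alpha\mapsto(1-m)\alpha$.

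They also point out that PPCA needs only *missing at random* (MAR): the probability of a pattern may depend on the values which that pattern records. Such a mechanism drops out of the likelihood (Rubin, 1976). We ask whether it also drops out of the learning curve. We find that it can move the threshold beyond either of the two laws, and can change the order of the transition.

## 2. Learning when missingness depends on the data

Existing exact results concern masks that are independent of the values. For PCA of the zero-filled matrix, formulas of type (2) are theorems (Nadakuditi, 2014; Dobriban et al., 2016). Recent work treats spikes on finitely many coordinates (Cheng et al., 2026) and partial least squares (Gjølbye et al., 2026). Heterogeneous masks are studied by Zhu et al. (2022), and fixed noise profiles by Behne and Reeves (2022), Guionnet et al. (2022) and De and Kunisky (2025). For value-dependent masks, Sportisse et al. (2020) and Bhattacharya and Chatterjee (2022) address identification and consistency.

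None of these works gives the learning curve of the PPCA maximizer. With missing entries this estimate is not an eigenvector of a fixed covariance matrix. Even the replica calculation behind (2) uses the zero-filled objective. For the related heteroscedastic likelihood, algorithms and landscape results are available (Hong et al., 2021; Wang et al., 2026).

In fixed dimension, it is known that an ignorable mechanism changes the expected information (Kenward and Molenberghs, 1998), and that sequential stopping is a form of MAR (Molenberghs et al., 2014). Discontinuous transitions in matrix estimation are known to arise from sparse priors (Lesieur et al., 2017). In our model the noise is white, the signal is spread out, and the estimator has no prior. The mechanism alone produces the jump.

## 3. Extending the learning curve to handle data missing at random

Let $V$ be a $D\times k$ matrix with orthonormal columns, the first being $a_0$. We keep $k$ fixed and assume that $\nu=\max_{i,l}|V_{il}|$ satisfies $\nu^2\log D\to0$. Give each entry an independent uniform arrival time $U_{ni}\in[0,1]$. With $V_i$ the $i$th row of $V$, the running score of sample $n$ is

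$$
H_n(t)=\sum_{i:\,U_{ni}\le t}x_{ni}V_i\in\mathbb R^k .
$$

A *rule* has finitely many looks $0=t_0<t_1<\dots<t_J=1$. At look $t_j$ it stops with a probability that is a measurable function of $H_n(t_1),\dots,H_n(t_j)$, and it always stops by $t_J$. The rule does not depend on $D$, and it does not always stop at time zero. If it stops at $T_n$, we record

$$
M_{ni}=1\{U_{ni}\le T_n\},\qquad y_{ni}=M_{ni}x_{ni}.
$$

Every decision uses recorded entries only, so the data are MAR.

PPCA fits the law $\mathcal N(0,\sigma^2(I+ww^\top))$. At $\sigma^2=1$ it maximizes

$$
\ell(w)=\frac1N\sum_n\left[\frac{(y_n\cdot w)^2}{1+q_n(w)}-\log(1+q_n(w))\right],\qquad q_n(w)=\sum_iM_{ni}w_i^2. \tag{3}
$$

Let $\hat w$ be any global likelihood maximizer over $\mathbb R^D$. The variance $\sigma^2$ may be fixed at $1$, or fitted over $[\sigma_0^2,\infty)$ with $0<\sigma_0<1$. Put $R^2=(\hat w\cdot a_0)^2/|\hat w|^2$.

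To describe the limit, apply the rule to $B_t+\sqrt S\,zt\,e_1$, where $B$ is a $k$-dimensional Brownian motion and $z$ an independent standard Gaussian. Write $T$ for the stopping time, $Y$ for the stopped value and $\mathbb E_S$ for expectation. The missing rate is $m=1-\mathbb E_ST$. For $\beta\in\mathbb R^k$ and $r\ge0$ define

$$
\Psi(\beta,r,\lambda)=\frac1{\alpha\lambda}+\mathbb E_S\left[\frac{(\beta\cdot Y)^2+rT}{1+(|\beta|^2+(1-\lambda)r)T}-\log\big(1+(|\beta|^2+r)T\big)\right] \tag{4}
$$

and $F(\beta,r)=\min_{0<\lambda\le1}\Psi(\beta,r,\lambda)$.

**Theorem 1.** *For every rule, every $\alpha>0$ and every $S\ge0$, the maximizers of $F$ form a nonempty compact set on which $r>0$. In probability,*

$$
\ell(\hat w)\to\max F,\qquad \operatorname{dist}\Big(\big(V^\top\hat w,\ |\hat w|^2-|V^\top\hat w|^2\big),\ \arg\max F\Big)\to0 .
$$

*In particular, $R^2$ approaches the set $\mathcal R(\alpha,S)$ of values of $\beta_1^2/(|\beta|^2+r)$ at the maximizers.*

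Now let $k=1$, so that the rule watches the score along the signal. We solve (4) for weak signals, meaning $\alpha\to\infty$ with $\alpha S^2$ bounded. In this regime $m=1-\mathbb E_0T$. Define

$$
\delta=1-\frac{\mathbb E_0T^2}{\mathbb E_0[TY^2]},\qquad \Lambda=(1+\delta)\,S\sqrt{\alpha\,\mathbb E_0T^2},
$$

$$
\Lambda_c=\begin{cases}1,&|\delta|\le\frac12,\\[2pt] 2\sqrt{|\delta|(1-|\delta|)},&|\delta|>\frac12.\end{cases}
$$

A rule that disregards the data has $\delta=0$.

**Theorem 2.** *Fix a rule with $k=1$.*

*(a) Let $\alpha\to\infty$ at fixed $\Lambda$. If $\Lambda<\Lambda_c$, then $\mathcal R(\alpha,S)=\{0\}$ for all large $\alpha$. If $\Lambda>\Lambda_c$, then $\mathcal R(\alpha,S)$ converges to the single value*

$$
\frac{(1-\delta)(1-\omega^2)}{1-\delta(1-\omega^2)},\qquad\text{where $\omega$ is the smallest positive root of}\quad \frac{1-\delta^2}{\omega}+\delta^2\omega^3=\Lambda. \tag{5}
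$$

*(b) As $\Lambda\downarrow\Lambda_c$, this value tends to zero if $|\delta|\le\frac12$. If $|\delta|>\frac12$, it tends to the number $R_c^2>0$ given by $1-\omega^2=2-1/|\delta|$.*

*(c) The jump is present at finite $\alpha$. If $|\delta|>\frac12$, $\varepsilon>0$ and $\Lambda_{\max}<\infty$, then for every sufficiently large $\alpha$,*

$$
\mathcal R(\alpha,S)\subset\{0\}\cup[R_c^2-\varepsilon,1]\qquad\text{whenever }\Lambda\le\Lambda_{\max}.
$$

The last theorem says which of these curves occur. Let $\rho=(\mathbb E_0T)^2/\mathbb E_0T^2$.

**Theorem 3.** *Every rule with $k=1$ satisfies*

$$
0<\rho\le\frac{2-3\delta^2}{2(1-\delta^2)},\qquad|\delta|<\sqrt{2/3}. \tag{6}
$$

*The attainable pairs $(\delta,\rho)$ are dense in this region, and every such $\delta$ is attained. The supremum over rules of the weak-signal critical value of $\alpha S^2(1-m)^2$ is*

$$
C_*=\max_{1/2\le x\le\sqrt{2/3}}\frac{2x(2-3x^2)}{(1-x)^2(1+x)}\approx4.858 .
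$$

Eq. (2) would give the critical value $1$. All proofs are in Appendix A.

## 4. Design of stopping rules and relevance for real data

Think of a long questionnaire whose items are presented in random order. If one factor loads equally on all items, then $H_n(t)$ is proportional to the respondent's running total. An aligned rule therefore requires no knowledge of the factor: it is enough to watch the total.

One established design is *stochastic curtailment*, which ends a test once its outcome can be predicted with a prescribed confidence (Lan et al., 1982). It has been used to shorten health questionnaires (Finkelman et al., 2011). Theorem 1 also covers several scores and scores that are not aligned with the signal. Appendix A.5 shows that a gap in the values of $R^2$ survives a small misalignment.

To isolate the effect of dependence on the values, we compare a rule with its *shuffled* version, which draws $T$ from the same law independently of the data. By Theorem 2, the ratio of their critical sample sizes is

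$$
\Lambda_c^2/(1+\delta)^2. \tag{7}
$$

By Theorem 3, this ratio fills the interval from about $0.182$ to $8+4\sqrt6\approx17.8$.

## 5. Results

**Completely random masks.** Suppose that $T=p$ with probability $q$ and $T=0$ otherwise. At every $\alpha$ and $S$, Theorem 1 gives

$$
R^2\to R^2_{\rm PCA}(q\alpha,pS). \tag{8}
$$

The case $q=1$ proves (2) for the PPCA maximizer. The case $p=1$ is the sample size law. For any rule that disregards the data, the weak-signal threshold is $\alpha S^2\mathbb E_0T^2=1$. It lies between the two laws, because $(1-m)^2\le\mathbb E_0T^2\le1-m$.

**One interim look.** Look once, at $t=\frac12$, where the score without signal is $g/\sqrt2$ with $g$ standard Gaussian. Continue on an event $A$ determined by $g$. Then

$$
\mathbb E_0T=\frac{1+P(A)}2,\qquad \mathbb E_0T^2=\frac{1+3P(A)}4,\qquad \mathbb E_0[TY^2]=\mathbb E_0T^2+\frac{\mathbb E[(g^2-1)1_A]}4 .
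$$

The table shows $A=\{|g|>1\}$ and its complement. The first rule beats the sample size law, while the second does worse than (2). The first discards more than twice as many entries as the second, yet learns sooner.

**Curtailment.** Stop when the sign of the final total has become predictable, namely when

$$
H_n(t)^2\ge\frac{1-m}{m}(1-t).
$$

In the limit of frequent looks this rule has missing rate $m$, and

$$
\delta=-\frac{2m}{1+2m},\qquad\rho=\frac{1+4m-2m^2}{1+4m}. \tag{9}
$$

Its transition is therefore discontinuous exactly when more than half of the entries are missing. The ratio (7) is $(1+2m)^2$ for $m\le\frac12$ and $8m$ for $m>\frac12$. In the latter case the overlap jumps from $0$ to

$$
R_c^2=\frac{(4m+1)(2m-1)}{8m^2},
$$

which tends to $5/8$ as $m\to1$.

The table lists weak-signal critical values of $\alpha S^2$.

| Rule | $m$ | $\delta$ | Actual | Eq. (2) | Sample size law | Jump in $R^2$ |
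|---|---|---|---|---|---|---|
| Stop small scores halfway | 0.341 | 0.199 | 1.43 | 2.31 | 1.52 | none |
| Stop large scores halfway | 0.159 | −0.189 | 1.99 | 1.41 | 1.19 | none |
| Curtailment | 1/2 | −1/2 | 40/3 | 4 | 2 | none |
| Curtailment | 3/4 | −3/5 | 69 | 16 | 4 | 4/9 |

## 6. Discussion

The missing rate does not determine the learning curve under MAR, and neither does the law of the number of recorded entries per sample. Stopping changes the information along the signal, while the likelihood gained by fitting pure noise depends only on the law of $T$. When $|\delta|>\frac12$, a fit to noise and a fit to the signal coexist as local maxima of the limiting objective. The jump occurs where their heights cross.

Our results concern one component and the global maximizer of the likelihood. They do not say which maximum EM reaches. Nor are they lower bounds for all estimators, since an analyst who models an aligned rule can also learn from the mask. The closed forms take $D\to\infty$ first and then $\alpha\to\infty$. At general $\alpha$ the answer is the finite-dimensional problem (4).

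## Appendix A: Proofs of the learning curves

Constants $c,C>0$ may depend on $\alpha,S,k,\sigma_0$ and the rule. "With high probability" means with probability tending to one. We use Hoeffding's inequality, Gaussian concentration, and two further standard facts:

- An $N\times D$ matrix with independent, centred, uniformly sub-Gaussian entries has norm $O(\sqrt N)$, in mean and with high probability.
- (Sudakov–Fernique.) If two finite Gaussian families have equal means and $\operatorname{Var}(X_s-X_t)\le\operatorname{Var}(X'_s-X'_t)$ for all $s,t$, then $\mathbb E\max X\le\mathbb E\max X'$.

### A.1 The variational problem

Write $v=(\beta\cdot Y)^2+rT$, and let $\phi(T)$ be the reciprocal of the denominator inside the expectation in (4).

**Lemma 1.** *$F$ is continuous and tends to $-\infty$ at infinity. At each maximizer, the minimizing $\lambda$ satisfies $\partial_\lambda\Psi=0$, that is,*

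$$
r\,\mathbb E_S[T\phi^2v]=\frac1{\alpha\lambda^2}. \tag{10}
$$

*In particular $r>0$.*

*Proof.* The function $\Psi$ is strictly convex in $\lambda$ and blows up as $\lambda\downarrow0$, uniformly on compact sets. This gives continuity. At $\lambda=\frac12$ we have $\phi v\le|Y|^2/t_1+2$, so the logarithm forces $F\to-\infty$.

If (10) fails, then $\partial_\lambda\Psi(\beta,r,1)<0$, and so $F=\Psi(\cdot,\cdot,1)$ nearby. But

$$
\partial_r\Psi(\beta,r,1)=\mathbb E_S\left[\frac T{1+|\beta|^2T}-\frac T{1+(|\beta|^2+r)T}\right]>0\qquad(r>0).
$$

Increasing $r$ would then increase $F$. ∎

Let $\bar F\le F$ be the infimum of $\Psi$ over a larger interval of $\lambda$ on which it is convex. By (10), $\bar F=F$ at the maximizers of $F$. Hence these points also maximize $\bar F$.

We can now deduce (8) from Theorem 1. For $k=1$ and $T\equiv1$, put $t=\beta^2+r$ and $x=\beta^2/t$. Minimizing over all $\lambda>0$ with positive denominator gives

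$$
\bar F=\frac t{1+t}\left(\sqrt{1+Sx}+\sqrt{(1-x)/\alpha}\right)^2-\log(1+t).
$$

The sum of square roots is strictly concave in $x$, with maximizer (1). For the rule in (8), $\mathbb E_S[Y^2\mid T=p]=p(1+pS)$. After rescaling $(\beta^2,r)$ by $p$, its $\Psi$ is $q$ times the complete-data function at $(q\alpha,pS)$.

### A.2 Reduction to independent Gaussian noise

Put $H_n=H_n(T_n)$. With high probability, for all $w,f\in\mathbb R^D$,

$$
\frac1N\sum_nq_n(w)\ge c|w|^2,\qquad\frac1N\sum_n\Big(\sum_i(M_{ni}-T_n)f_i\Big)^2\le C|f|^2. \tag{11}
$$

For the first bound, $M_{ni}\ge1\{T_n>0\}1\{U_{ni}\le t_1\}$ and the two indicators are independent. Thus every column of $M$ has at least $cN$ ones. For the second, $(M_{ni}-T_n)$ is a sum of row restrictions of the $J$ matrices $(1\{U_{ni}\le t_j\}-t_j)$. Each has norm $O(\sqrt N)$.

**Lemma 2.** *There is a constant $K$ such that, with high probability, $\hat w$ and all maximizers of $\ell$ exist and have norm at most $K$. Moreover $\ell(\hat w)=\max\ell-o_P(1)$.*

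*Proof.* Let $Q(w)=\sum_n(y_n\cdot w)^2/(1+q_n(w))$. Each summand is at most the sum of its values at the $J$ deterministic looks. Given $U$, these are squares of centred Gaussians of variance at most $1+S$. Hence $\mathbb Ee^{cQ(w)}\le2^N$ for every fixed $w$.

Consider the vectors with coordinates $\bar w_i=\pm2^{j_i}/\sqrt D$, where the $j_i\ge0$ are integers. Since $\sum_{j\ge0}1/(2(1+j)^2)<1$, a union bound shows that, with high probability, all of them satisfy

$$
cQ(\bar w)\le N+D+\sum_i\log\big(2(1+j_i)^2\big).
$$

Given $w$, take the least $j_i$ with $|\bar w_i|\ge|w_i|$. Then $\bar w_i^2\le4w_i^2+1/D$, so $1+q_n(\bar w)\le4(1+q_n(w))$. A convex function on a box is largest at a corner, so $Q(w)\le4\max_{\rm signs}Q(\bar w)$. By Jensen's inequality, $D^{-1}\sum_i j_i\le\log_4(1+4|w|^2)$. A second application gives

$$
Q(w)\le CN\big[1+\log(1+\log(1+|w|^2))\big].
$$

On the other hand, concavity of the logarithm, $q_n(w)\le|w|^2$ and (11) give

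$$
\sum_n\log(1+q_n(w))\ge cN\log(1+|w|^2).
$$

Up to a constant, twice the log-likelihood is

$$
-n_{\rm obs}\log\sigma^2-\sigma^{-2}\Big(\sum_n|y_n|^2-Q(w)\Big)-\sum_n\log(1+q_n(w)),
$$

where $n_{\rm obs}=\sum M_{ni}\ge cND$. For every $\sigma\ge\sigma_0$, the choice $w=0$ therefore beats all $|w|>K$.

Summing over the deterministic looks again gives $\mathbb E\big|\sum|y_n|^2-n_{\rm obs}\big|\le CN\sqrt D$. Since $Q=O(N)$ on the ball of radius $K$, the fitted variance tends to $1$. The last claim follows. ∎

**Lemma 3.** *There is a standard Gaussian matrix $W$, independent of $(U_n,T_n,H_n)_{n\le N}$, with the following property. Put $Z_{ni}=M_{ni}W_{ni}$, and write $w=V\beta+b$ with $V^\top b=0$. Replacing $y_n\cdot w$ in (3) by $\beta\cdot H_n+(Zb)_n$ changes $\ell$ by $o_P(1)$, uniformly on bounded sets.*

*Proof.* Let $A_{nj}=\{i:t_{j-1}<U_{ni}\le t_j\}$, $\Delta_j=t_j-t_{j-1}$ and $G_{nj}=\sum_{i\in A_{nj}}V_iV_i^\top$. By Hoeffding's inequality, with high probability,

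$$
\max_{n,j}\|G_{nj}-\Delta_jI\|\le C\nu\sqrt{\log D}. \tag{12}
$$

On each block $A=A_{nj}$, let $P$ project onto the span of the columns of $V$ restricted to $A$. Set $W_A=(I-P)x_A+PW'_A$, with $W'$ fresh Gaussian noise. Given $U$, the vector $(I-P)x_A$ is pure noise and is independent of all scores. This proves the independence claim.

For $i\in A_{nj}$ we have $x_{ni}-W_{ni}=V_i^\top G_{nj}^{-1}\eta_{nj}$, where $\eta_{nj}=\sum_{i\in A_{nj}}(x_{ni}-W_{ni})V_i$. Thus

$$
y_{ni}-Z_{ni}=\sum_{j\ge1:\,t_j\le T_n}1\{i\in A_{nj}\}\,V_i^\top G_{nj}^{-1}\eta_{nj}.
$$

With high probability, $\max|\eta_{nj}|\le C\sqrt{\log D}$ and $\sum|\eta_{nj}|^2\le CN$.

First replace each indicator by $\Delta_j$. The change is a sum of $Jk$ matrices. Each is a matrix of independent centred indicators, multiplied by diagonal matrices of norms $O(\sqrt{\log D})$ and at most $\nu$. Next replace $\Delta_jG_{nj}^{-1}$ by $I$, using (12) and the Frobenius norm. Both changes have operator norm $O(\nu\sqrt{N\log D})=o(\sqrt N)$.

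The resulting approximation to $y_n$ is $Z_n+V(H_n-V^\top Z_n)$. Its inner product with $w$ is $\beta\cdot H_n+(Zb)_n$. The approximating matrix has norm $O_P(\sqrt N)$, so the lemma follows. ∎

Call the modified objective $\tilde\ell$. Given $U_n$, the score increments are jointly Gaussian. By (12), their covariance tends to the nonsingular covariance of the limiting increments, so their law converges in total variation. Hence $(T_n,H_n)$ converges to $(T,Y)$ and is asymptotically independent of $U_n$. All its moments are bounded. For any function $f$ on the looks and any polynomial $p$, it follows that

$$
\mathbb E\Big[f(T_n)p(H_n)\prod_{i\in I}M_{ni}\Big]\to\mathbb E_S\big[f(T)p(Y)T^{|I|}\big], \tag{13}
$$

uniformly over sets $I$ of at most two columns.

### A.3 The upper bound

A maximizer might concentrate on a few features, or adapt to the patterns of a few samples. The next lemma shows that any such part of $w$ lowers the likelihood.

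**Lemma 4.** *Uniformly over $w=V\beta+b$ with $V^\top b=0$ and $|w|\le K$,*

$$
\ell(w)\le\Phi(\beta,|b|^2)+o_P(1),\qquad\Phi(\beta,s)=\max_{0\le r\le s}\{F(\beta,r)-c(s-r)^2\}.
$$

*Proof.* Condition on $(M,T,H)$, assuming (11) and $\sum|H_n|^4\le CN$. With high probability,

$$
N\tilde\ell(w)=\max_{|u|^2\le CN}\{2u^\top Zb+\psi(u,w)\},
$$

where

$$
\psi(u,w)=\sum_n\big[2u_n\beta\cdot H_n-u_n^2(1+q_n(w))-\log(1+q_n(w))\big].
$$

Fix a small $\varepsilon>0$.

*Step 1: splitting $b$.* We use an energy increment, as in weak regularity (Frieze and Kannan, 1999). Start with the column space $\mathcal E$ of $V$. An *enlargement* of $\mathcal E$ is a space $\mathcal E+\mathbb Re_i$ or $\mathcal E+M_n\odot\mathcal E$, where $M_n\odot$ denotes multiplication by row $n$ of the mask. Enlarge whenever this raises $|P_{\mathcal E}w|^2$ by more than $\varepsilon^2$.

The process ends within $K^2/\varepsilon^2$ steps. Thus $\dim\mathcal E=O_\varepsilon(1)$, and there are $N^{O_\varepsilon(1)}$ possible final spaces. Put $b'=P_{\mathcal E}b$ and $b''=b-b'=w-P_{\mathcal E}w$. Since the process has stopped,

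$$
\|b''\|_\infty\le\varepsilon,\qquad|(M_n\odot f)\cdot b''|\le\varepsilon|f|\quad\text{for all }n\text{ and }f\in\mathcal E. \tag{14}
$$

*Step 2: cells.* Let $p_i(u)=\sum_nM_{ni}u_n^2$. Partition the pairs $(u,w)$ into cells on which $\mathcal E$ is constant and each of

$$
\beta,\quad|b|^2,\quad q_n(w),\quad q_n(b),\quad q_n(b''),\quad p_i(u)/N
$$

varies by at most $\varepsilon$, for all $n$ and $i$.

By Maurey's sampling argument, $\exp(O_\varepsilon(\log^2N))$ cells suffice. Indeed, $(q_n(w))_n$ is $|w|^2$ times a convex combination of columns of $M$. By Hoeffding's inequality, some average of $O(\varepsilon^{-2}\log N)$ columns approximates that combination within $c\varepsilon$ in every coordinate. The other vectors are treated in the same way.

*Step 3: Gaussian comparison.* We use a comparison process of the kind in van Handel (2017), within one cell. Let $\bar q_n$ and $\bar p_i$ be the suprema of $q_n(b)$ and $p_i(u)$ on the cell. With independent standard Gaussians $g_n,g'_i$, set

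$$
X'(u,b)=\sum_nu_n\sqrt{\bar q_n}\,g_n+\sum_ib_i\sqrt{\bar p_i}\,g'_i .
$$

For real numbers,

$$
(ub-\tilde u\tilde b)^2\le(u-\tilde u)^2\frac{b^2+\tilde b^2}2+(b-\tilde b)^2\frac{u^2+\tilde u^2}2+\frac{(u^2-\tilde u^2)(b^2-\tilde b^2)}2,
$$

the difference being $\frac12(u-\tilde u)^2(b-\tilde b)^2$. Apply this to each $(n,i)$, multiply by $M_{ni}$ and sum. The last term contributes

$$
\tfrac12\sum_n(u_n^2-\tilde u_n^2)(q_n(b)-q_n(\tilde b))\le C\varepsilon N.
$$

So the increment variances of $u^\top Zb$ exceed those of $X'$ by at most $C\varepsilon N$.

Take an $\varepsilon$-net of the cell in the norm $|u|/\sqrt N+|w|$, with at most $(C/\varepsilon)^{N+D}$ points. Passing to the net costs $C\varepsilon N$ in expectation. At each net point add to $X'$ an independent Gaussian of variance $C\varepsilon N$. Sudakov–Fernique gives

$$
\mathbb E\sup(2u^\top Zb+\psi)\le\mathbb E\sup(2X'+\psi)+CN\sqrt{\varepsilon\log(1/\varepsilon)}.
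$$

The part $b'\in\mathcal E$ contributes at most $C\sqrt{N\dim\mathcal E}=o(N)$ to the right side. For $b''$ and any $\lambda\in(0,1]$,

$$
2\sum_ib''_i\sqrt{\bar p_i}\,g'_i\le\frac{|g'|^2}\lambda+\lambda\sum_nu_n^2q_n(b'')+C\varepsilon N .
$$

Now freeze $w$ at one point of the cell, at a further cost of $C\varepsilon N$. By (14), $1+q_n(w)-\lambda q_n(b'')\ge1-2K\varepsilon\ge\frac12$ for every $n$. We may therefore maximize freely over $u$ and take expectations. Up to errors that vanish as $N\to\infty$ and then $\varepsilon\to0$, the expected supremum divided by $N$ is at most

$$
\frac D{N\lambda}+\frac1N\sum_n\left[\frac{(\beta\cdot H_n)^2+q_n(b)}{1+q_n(w)-\lambda q_n(b'')}-\log(1+q_n(w))\right]. \tag{15}
$$

The supremum over a cell is $C\sqrt N$-Lipschitz in $W$. It exceeds its mean by $\varepsilon N$ with probability at most $e^{-c\varepsilon^2N}$. Hence the bound holds on all cells at once, with one choice of $\lambda$ for each.

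*Step 4: evaluation.* Put $r=|b''|^2$ and $\zeta_n=q_n(b')$. The approximations

$$
q_n(b'')\approx rT_n,\qquad q_n(b)\approx rT_n+\zeta_n,\qquad q_n(w)\approx(|\beta|^2+r)T_n+\zeta_n
$$

have root mean square error $O(\varepsilon+\nu)$ over $n$. The first follows from (11) with $f_i=(b_i'')^2$, and the second from (14). The third uses (11) with $f_i=(V\beta)_i(V\beta+2b)_i$, whose sum is $|\beta|^2$.

By Cauchy–Schwarz, we may replace the summand in (15) by $f_n(\zeta_n)$ at a total cost $O(\varepsilon+\nu)$, where

$$
f_n(\zeta)=\frac{(\beta\cdot H_n)^2+rT_n+\zeta}{d_1}-\log d_0,\qquad d_0=1+(|\beta|^2+r)T_n+\zeta,\quad d_1=d_0-\lambda rT_n.
$$

Because $\lambda\le1$,

$$
f_n'(\zeta)=\frac{\lambda rT_n}{d_0d_1}-\frac{(\beta\cdot H_n)^2+rT_n+\zeta}{d_1^2}\le-\frac\zeta{d_1^2}. \tag{16}
$$

Thus $f_n(\zeta_n)\le f_n(0)-c\zeta_n^2$. By (11),

$$
N^{-1}\sum_n\zeta_n^2\ge c|b'|^4=c(|b|^2-r)^2.
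$$

Finally, $N^{-1}\sum_n f_n(0)$ converges to the expectation in (4), by (13) and the law of large numbers. The convergence is uniform, since $f_n(0)$ is $C(1+|H_n|^2)$-Lipschitz in $(\beta,r,\lambda)$. Choose the $\lambda$ that minimizes $\Psi(\beta,r,\cdot)$; it is bounded away from zero. The lemma follows from the uniform continuity of $\Phi$ on letting $\varepsilon\to0$. ∎

### A.4 The lower bound

**Lemma 5.** $\max\ell\ge\max F-o_P(1)$.

*Proof.* We build a trial vector from self-avoiding paths, a device used for estimation by Hopkins and Steurer (2017), among others. Fix $\beta\ne0$, $r>0$ and any positive function $\phi$ on the looks. Define $\kappa>0$ and $\vartheta$ by

$$
\kappa^2=\frac{\alpha r}{\mathbb E_S[T\phi^2v]},\qquad\vartheta=\frac{\kappa^2}\alpha\mathbb E_S[T^2\phi^2].
$$

Since $Y$ has a density on $\{T>0\}$, we have $\vartheta<1$.

Consider self-avoiding paths in the complete bipartite graph of rows and columns. Require them to end at a row and to visit at most $d$ columns. A path ending at row $n'$ has weight

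$$
(\beta\cdot H_{n'})\prod_{\text{rows }n}\phi(T_n)\prod_{\text{columns}}\frac\kappa N\prod_{\text{edges }(n,i)}Z_{ni}.
$$

Let $u_n$ be the total weight of paths starting at row $n$, including the path with no edges. Let $b_i$ be the total weight of paths starting at column $i$.

A product of weights has mean zero unless each edge occurs an even number of times. In particular, distinct paths from the same start are orthogonal, and so are $b_i$ and $b_{i'}$ for $i\ne i'$. The mean square of a weight factorizes over its rows and is evaluated by (13). Paths with $l$ columns contribute to $\mathbb E|b|^2$, in the limit,

$$
(\kappa^2/\alpha)^l\,\mathbb E_S[T^2\phi^2]^{l-1}\,\mathbb E_S[T\phi^2(\beta\cdot Y)^2]=r(1-\vartheta)\vartheta^{l-1}.
$$

Letting $N\to\infty$ and then $d\to\infty$, the same calculation gives these limits of expectations:

$$
\begin{gathered}
|b|^2\to r,\qquad\frac1N\sum_nf(T_n)u_n^2\to\mathbb E_S[f\phi^2v],\\
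\frac1N\sum_nu_n\,\beta\cdot H_n\to\mathbb E_S[\phi(\beta\cdot Y)^2],\qquad\frac1Nu^\top Zb\to r\,\mathbb E_S[\phi T]+\frac r\kappa .
\end{gathered} \tag{17}
$$

For the last limit, a term of $u_nZ_{ni}b_i$ survives only if one path is the edge $(n,i)$ followed by the other. When the longer path starts at $n$, the total is $r\,\mathbb E_S[\phi T]$. When it starts at $i$, the total is $(\kappa/\alpha)\mathbb E_S[T\phi^2v]=r/\kappa$.

For fixed $d$, each quantity in (17) has variance $O(1/N)$. Each of its terms is a connected multigraph with some number $e$ of edges, and has prefactor $O(N^{-1-e/2})$. Two terms are uncorrelated unless they share a row and every edge of their union is repeated. The union then has at most $1+(e+e')/2$ vertices, which gives the variance bound. The same count gives $\mathbb E\sum u_n^4=O(N)$ and $\mathbb E\sum b_i^4=O(1/N)$.

Put $w=V\beta+b$. Then $\|w\|_4\to0$ in probability, so (11) shows that $q_n(w)-T_n|w|^2$ tends to zero in root mean square. By the fourth moment bound on $u$, we may replace $q_n(w)$ by $T_n|w|^2$ in $\psi$. Orthogonality gives $\mathbb E|V^\top b|^2=O(1/N)$. Hence projecting $b$ off $V$ has negligible effect, and Lemma 3 applies.

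Insert (17) into $2u^\top Zb+\psi$. With $t=|\beta|^2+r$, we obtain

$$
\max\ell\ge\mathbb E_S\Big[\big(2\phi-\phi^2(1+tT)\big)v-\log(1+tT)\Big]+\frac{2r}\kappa-o_P(1).
$$

By continuity this also holds at $\beta=0$.

Take a maximizer of $F$, with the $\phi$ of Lemma 1. Then (10) gives $\kappa=\alpha\lambda r$, and $2\phi-\phi^2(1+tT)=\phi-\lambda rT\phi^2$. The right side becomes $\Psi(\beta,r,\lambda)-o_P(1)=\max F-o_P(1)$. ∎

*Proof of Theorem 1.* Lemmas 2, 4 and 5 show that both $\ell(\hat w)$ and the value of $\Phi$ at $\hat w$ tend to $\max F$. The continuous function $\Phi$ equals $\max F$ only on $\arg\max F$. Compactness and Lemma 1 finish the proof. ∎

### A.5 Weak signals

Let $k=1$, $\tau=\beta^2$, $A=\mathbb E_0T^2$ and $\chi=\mathbb E_0[TY^2]/A=1/(1-\delta)$. Optional stopping gives

$$
\mathbb E_0[Y^2-T]=0,\qquad\mathbb E_0[Y^4-6TY^2+3T^2]=0. \tag{18}
$$

Hence $\mathbb E_0Y^4=3(2\chi-1)A$ and $\mathbb E_0(Y^2-T)^2=2(2\chi-1)A$. In particular $\chi>\frac12$, that is, $|\delta|<1$.

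*Proof of Theorem 2.* Averaging the Gaussian likelihood ratio over $z$ shows that the law of $(T,Y)$ at signal $S$ has density

$$
L_S=(1+ST)^{-1/2}\exp\frac{SY^2}{2(1+ST)}
$$

with respect to its law at $S=0$. Write $\Psi=1/(\alpha\lambda)+G(\tau,r,S,\lambda)$. Since $Y$ has Gaussian tails, $G$ is smooth near $\tau=r=S=0$, uniformly for $\lambda\in[0,1]$. By (18),

$$
G=A\,G_2+O\big((\tau+r)(\tau+r+S)^2\big),
$$

where

$$
G_2=(2\chi-1)S\tau-\tfrac12(\tau+r)\big((2\chi-1)\tau+r\big)+\lambda r(\chi\tau+r).
$$

*Scale of the maximizers.* Take any sequence with $\alpha\to\infty$ along which $\Lambda$ converges. Since $F(0,0)>0$, a maximizer satisfies $G\ge-1/(\alpha\lambda)$ for every $\lambda$. The choice $\lambda=\frac12$ shows that maximizers stay bounded. Any limit point then has $G(\tau,r,0,0)\ge0$. But for $t=\tau+r>0$,

$$
G(\tau,r,0,0)=\frac{2\tau}t\,\mathbb E_0\log L_t+\frac rt\,\mathbb E_0\Big[\frac{tT}{1+tT}-\log(1+tT)\Big]<0,
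$$

where we used Jensen's inequality and $\mathbb E_0L_t=1$. So $t\to0$. For a fixed small $\lambda$, the expansion now gives $-C/\alpha\le CSt-ct^2$, with constants independent of $\alpha$. Hence $t=O(\alpha^{-1/2})$.

*The limiting problem.* Measure $\tau,r,S$ in units of $(\alpha A)^{-1/2}$. Then $\alpha G\to G_2$ uniformly on compact sets, together with first derivatives. Limits of maximizers therefore maximize $\min_{0<\lambda\le1}(1/\lambda+G_2)$.

At $\lambda=1$ we have $\partial_rG_2=r$. The argument of A.1 thus lets us minimize over all $\lambda>0$. Set

$$
P=\chi\tau+r,\qquad y=\chi\tau/P,\qquad\omega=\sqrt{1-y}.
$$

The objective and the overlap become

$$
P(\Lambda y+2\omega)-\tfrac12P^2(1-\delta^2y^2),\qquad\frac\tau{\tau+r}=\frac{(1-\delta)y}{1-\delta y}.
$$

After maximizing over $P$, it remains to maximize on $[0,1]$ the function

$$
g(y)=\frac{\Lambda y+2\sqrt{1-y}}{\sqrt{1-\delta^2y^2}}.
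$$

Its derivative is

$$
g'(y)=\frac{\Lambda-h(\omega)}{(1-\delta^2y^2)^{3/2}},\qquad h(\omega)=\frac{1-\delta^2}\omega+\delta^2\omega^3 .
$$

The function $h$ is strictly convex, with $h(0+)=\infty$, $h(1)=1$ and $h'(1)=4\delta^2-1$. So the only possible maxima are $y=0$ and the point given by the smallest root of $h=\Lambda$.

If $|\delta|\le\frac12$, then $h$ decreases on $(0,1]$. The maximizer is $y=0$ for $\Lambda\le1$, and it leaves zero continuously as $\Lambda$ passes $1$.

If $x=|\delta|>\frac12$, put $\omega_c^2=(1-x)/x$. Substitution gives

$$
h(\omega_c)=2\sqrt{x(1-x)}=\Lambda_c,\qquad h'(\omega_c)=2x(1-2x)<0 .
$$

At $\Lambda=\Lambda_c$ it also gives $g(1-\omega_c^2)=2=g(0)$, so both points are global maxima. For $y>0$, the value $g(y)$ increases strictly with $\Lambda$, while $g(0)$ stays fixed. Thus $y=0$ is the unique maximizer below $\Lambda_c$, and the root is the unique maximizer above it. On that branch the overlap increases from $R_c^2$.

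*Exact vanishing.* Suppose that maximizers with $\tau>0$ converge to the solution $y=0$, and that the limit of $\Lambda$ is below $1$. This solution has $(\tau,r,\lambda)=(0,2,\frac12)$. The minimizing $\lambda$ is unique, so $\partial_\tau\Psi=\partial_\tau F=0$ along the sequence. Yet at the limit point $\partial_\tau G_2=\chi(\Lambda-1)<0$, a contradiction. This completes (a) and (b).

If (c) failed, there would be a sequence of maximizers with overlaps in $(0,R_c^2-\varepsilon)$. Any limit would have $y=0$ and $\Lambda\le\Lambda_c<1$, which we have just excluded. ∎

For the remark on misalignment, fix $\alpha$ as in (c). Take $k=2$ and apply the rule to the score along $(\cos\theta,\sin\theta)$. At $\theta=0$, the quantity $\beta_2^2T$ enters (4) as $\zeta$ does in (16). So all maximizers have $\beta_2=0$ and agree with those for $k=1$. Rotating the rule amounts to rotating the signal and $\beta$. Hence $F$ is continuous in $(\theta,S)$, and it is uniformly coercive. For small $\theta$ and $\Lambda\le\Lambda_{\max}$, the set $\mathcal R$ therefore avoids $[\varepsilon,R_c^2-2\varepsilon]$.

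### A.6 The attainable rules

*Proof of Theorem 3.* By (18), the covariance matrix of $(T,Y^2)$ at $S=0$ is

$$
A\begin{pmatrix}1-\rho&\chi-\rho\\ \chi-\rho&6\chi-3-\rho\end{pmatrix}.
$$

Its determinant is nonnegative, so $\rho(4\chi-2)\le6\chi-3-\chi^2$. Since $(2\chi-1)/\chi^2=1-\delta^2$, this gives (6). Equality holds when $Y^2$ is an affine function of $T$.

The bound on $|\delta|$ is a form of the sharp fourth-moment inequality of Davis (1976). For sharpness we use square-root boundaries, as do Shepp (1967) and Davis. Take $\gamma$ with $\gamma^2-6\gamma+3>0$, and let $T$ be the first time that $X_t=B_t^2-\gamma t$ equals $1-\gamma$. Up to this time, $(3-\gamma)X_t\le(3-\gamma)(1-\gamma)$. The second identity in (18), at $T'=\min(T,n)$, gives

$$
(\gamma^2-6\gamma+3)\,\mathbb ET'^2=\mathbb E\big[2(3-\gamma)T'X_{T'}-X_{T'}^2\big]\le2(3-\gamma)(1-\gamma)\,\mathbb ET'.
$$

Hence $\mathbb ET^2<\infty$. By the Burkholder–Davis–Gundy inequality, both identities in (18) extend to $T$. Using $Y^2=1-\gamma+\gamma T$, we find

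$$
\mathbb ET=1,\qquad\mathbb ET^2=\frac{(1-\gamma)(5-\gamma)}{\gamma^2-6\gamma+3},\qquad\delta=\frac2{\gamma-3}.
$$

These times attain equality in the bound on $\rho$ for every $0<|\delta|<\sqrt{2/3}$. Constant times do so for $\delta=0$. Taking $\gamma=-(1-m)/m$ and rescaling time by $1-m$ gives curtailment and (9).

To obtain rules, truncate $T$, rescale it to $[0,1]$ and round it up to a fine grid. Brownian scaling preserves $(\delta,\rho)$, and the other two operations change it arbitrarily little. A stopping time with values in the grid defines a rule: at each look, use the conditional probability of stopping, given the grid values so far and no earlier stop.

Mixing a rule with $T=0$ preserves $\delta$ and multiplies $\rho$ by any factor in $(0,1]$. This proves density. Mixtures of two rules interpolate their values of $\delta$ continuously, so every $|\delta|<\sqrt{2/3}$ occurs.

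Finally, the critical value of $\alpha S^2(1-m)^2$ is $\rho\Lambda_c^2/(1+\delta)^2$. This is at most $4$ when $\delta\ge-\frac12$. When $\delta=-x<-\frac12$, its supremum over $\rho$ is the function defining $C_*$. The derivative of that function has the sign of $2+2x-5x^2-3x^3$, which changes once, at $x\approx0.6915$. The value there is $C_*\approx4.858$. ∎
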